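\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\var{{\rm Var}}
\def\cov{{\rm Cov}}
\def\mi{{\rm MI}}
\def\bbe{\mathbb E}
\def\bbp{\mathbb P}
\def\bbr{\mathbb R}
\def\cH{\mathcal H}
\def\cI{\mathcal I}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{rmk}[lem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Iterated Jackknives And The Concavity Of Entropy In The Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the entropy of the normalized sum of $n$ iid real log-concave random variables is concave in $n$, strictly so outside the Gaussian case, and that its Fisher information is convex in $n$. This second-order version of the Artstein-Ball-Barthe-Naor theorem is an inequality for twice iterated jackknives, and holds as such without the iid assumption. The entropy is also concave for infinitely divisible laws on the half-line, but complete monotonicity fails even for log-concave densities.
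\end{abstract}

\section{Introduction}
The growth of entropy along the central limit theorem is closely tied to the Efron-Stein inequality \cite{ES}. That inequality is only the first in a sequence of alternating bounds on the variance, and our purpose here is to find what the second one becomes for the entropy of sums.

We start with the background. If $T$ is a square integrable function of $n$ independent random variables, Bousquet and Houdr\'e \cite{BH} showed that the partial sums of
\[
\var\, T=\sum_{k=1}^n\frac{(-1)^{k+1}}{k!}\,\bbe J_k,
\]
where $J_k$ is the $k$-th iterated jackknife of $T$, are in turn upper and lower bounds. For a smooth function $u$ of a standard Gaussian variable $Z$, the first two bounds correspond to the inequalities
\begin{equation}\label{HK}
\bbe u'(Z)^2-\frac12\bbe u''(Z)^2\le\var\, u(Z)\le\bbe u'(Z)^2,
\end{equation}
see \cite{HK}. Entropic versions were asked for in \cite{BH}. For arbitrary functions $T$ there is little room: the $\Phi$-entropic jackknives of order three are always non-negative only if $\Phi$ is quadratic \cite[Remark 1.8]{DH}.

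Sums are a different matter. For a real random variable $X$ with density $f$, let $h(X)=-\int f\log f$ be its entropy and $I(X)=\int (f')^2/f$ its Fisher information, the latter being infinite if $f$ is not absolutely continuous. For iid $X_1,X_2,\dots$, set
\[
S_n=X_1+\dots+X_n,\qquad H_n=h(S_n/\sqrt n),\qquad I_n=I(S_n/\sqrt n).
\]
Solving a problem going back to Shannon, Artstein, Ball, Barthe and Naor \cite{ABBN} proved that, when the variance is finite,
\begin{equation}\label{ABBN}
H_{n-1}\le H_n\qquad\mbox{and}\qquad I_{n-1}\ge I_n .
\end{equation}
The key is a variance inequality of Efron-Stein type, see also \cite{MB}, \cite{C}. Higher-order refinements of such monotonicity theorems, up to complete monotonicity, were proposed by Yu \cite{Y}. At the second order, the Kaimanovich-Vershik inequality \cite{KV}, \cite{KM} says that $h(S_n)$ is concave in $n$. This does not decide the question for $H_n=h(S_n)-\frac12\log n$, since the normalization adds a convex term.

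We show below that for every log-concave density and every $n\ge3$,
\begin{equation}\label{main}
H_n-H_{n-1}\le H_{n-1}-H_{n-2}\qquad\mbox{and}\qquad 2I_{n-1}\le I_{n-2}+I_n .
\end{equation}
Thus each new summand raises the entropy by no more than the previous one did. Equivalently, the Kaimanovich-Vershik inequality takes the sharp form
\begin{equation}\label{KV}
2h(S_{n-1})-h(S_n)-h(S_{n-2})\ge\frac12\log\frac{(n-1)^2}{n(n-2)},
\end{equation}
with equality only for Gaussian laws. To our knowledge, \eqref{main} was previously available for all $n$ only in explicitly computable families, such as the gamma laws.

A linearization explains why \eqref{main} is the entropic form of the second jackknife bound. Let $X_1$ have density $1+\varepsilon u$ with respect to the law of $Z$, where $u$ is centered, bounded and smooth with bounded derivatives, with coefficients $u_r$ in the orthonormal Hermite basis. To leading order in $\varepsilon$, the relative entropy of $S_n/\sqrt n$ with respect to $Z$ is $\frac12\varepsilon^2\sum_{r\ge1}n^{2-r}u_r^2$. The second derivative in $n$ of this expression, at $n=1$, is $\varepsilon^2$ times
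\[
\sum_{r\ge1}\binom{r-1}{2}u_r^2=\var\, u(Z)-\bbe u'(Z)^2+\frac12\bbe u''(Z)^2,
\]
which is exactly the gap in the lower bound of \eqref{HK}.

Section 2 proves \eqref{main}, for summands which need not be identically distributed, by means of a jackknife inequality holding conditionally on the sum. Section 3 obtains \eqref{KV}, by another method, for infinitely divisible laws on the half-line, and hence for log-convex densities. Section 4 shows that the alternation of signs does not persist to all orders. We have not been able to decide whether \eqref{KV} holds for every density.

\section{Entropic Jackknife Bounds}

In this section $n\ge3$, the real random variables $X_1,\dots,X_n$ are independent with log-concave densities $f_1,\dots,f_n$, and $S=X_1+\dots+X_n$. For a function $F$ of the non-empty subsets of $[n]=\{1,\dots,n\}$, put $\nabla_iF(A)=F(A)-F(A\setminus\{i\})$ and, for $1\le k<n$,
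\[
J_k(F):=\sum_{i_1,\dots,i_k\ {\rm distinct}}\nabla_{i_1}\cdots\nabla_{i_k}F([n]).
\]
When $F(A)=\var\,\bbe(T\mid X_i,\,i\in A)$, this is the quantity $\bbe J_k$ of \cite{BH}. If $\bar F_m$ is the average of $F$ over the sets of cardinality $m$, then
\begin{equation}\label{avg}
J_1(F)=n(\bar F_n-\bar F_{n-1}),\qquad
J_2(F)=n(n-1)(\bar F_n-2\bar F_{n-1}+\bar F_{n-2}).
\end{equation}
With $S_A=\sum_{i\in A}X_i$, the two set functions of interest are
\[
\cH(A):=h\big(S_A/\sqrt{|A|}\big),\qquad \cI(A):=I\big(S_A/\sqrt{|A|}\big)=|A|\,I(S_A).
\]
The non-iid form of \eqref{ABBN}, also from \cite{ABBN}, reads $J_1(\cI)\le0\le J_1(\cH)$. One more iteration reverses both signs:

\begin{thm}\label{jack}
For independent log-concave $X_1,\dots,X_n$,
\begin{equation}\label{J2}
J_2(\cH)\le0\le J_2(\cI),
\end{equation}
the second inequality meaning $2\bar\cI_{n-1}\le\bar\cI_{n-2}+\bar\cI_n$ if some terms are infinite. Moreover, $J_2(\cH)=0$ if and only if the $X_i$ are Gaussian with a common variance.
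\end{thm}

The proof rests on a lemma. Suppose that the $f_i$ are everywhere positive, and let $p$, $p_i$ and $p_{ij}$ be the densities of $S$, $S-X_i$ and $S-X_i-X_j$. These are positive, bounded and continuous. For $s\in\bbr$, let $\bbp_s$ be the conditional law of $(X_1,\dots,X_n)$ given $S=s$, whose density on the hyperplane $\sum x_i=s$ is proportional to $\prod f_i(x_i)$. Write $\bbe_s$ and $\var_s$ for the corresponding expectation and variance. Under $\bbp_s$, the pair $(X_i,X_i+X_j)$ has density
\begin{equation}\label{pair}
(x,u)\longmapsto f_i(x)f_j(u-x)\,p_{ij}(s-u)/p(s).
\end{equation}
In particular, $X_i$ has finite moments under $\bbp_s$. We always use the versions of the conditional expectations given by \eqref{pair}. For Lipschitz functions they are defined at every point.

\begin{lem}\label{cond}
Let $f_1,\dots,f_n$ be positive and log-concave, and let $s\in\bbr$. For $i\ne j$, let $g_{ij}=g_{ji}$ satisfy $\bbe_sg_{ij}(X_i+X_j)^2<\infty$, and set
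\[
G_i(x)=\sum_{j\ne i}\bbe_s\big(g_{ij}(X_i+X_j)\mid X_i=x\big).
\]
Then
\begin{equation}\label{condineq}
\sum_{i=1}^n\var_s\,G_i(X_i)\le(n-2)\sum_{i<j}\var_s\,g_{ij}(X_i+X_j).
\end{equation}
If the $\log f_i$ are strictly concave, the $G_i$ are Lipschitz and $C^1$, and equality holds, then the $G_i$ are affine with a common slope.
\end{lem}

\begin{proof}
Let $V$ be the Hilbert space of tuples $\varphi=(\varphi_i)_{i\in[n]}$ with $\bbe_s\varphi_i(X_i)=0$ and $\|\varphi\|^2=\sum_i\bbe_s\varphi_i(X_i)^2<\infty$. Let $W$ be the analogous space of tuples $(g_{ij})_{i<j}$ of centered functions of the $X_i+X_j$. The bounded operator $B:V\to W$ given by
\[
(B\varphi)_{ij}(u)=\bbe_s\big(\varphi_i(X_i)+\varphi_j(X_j)\mid X_i+X_j=u\big)
\]
has adjoint $B^*g=(G_i)_{i\in[n]}$. After centering the $g_{ij}$, the inequality \eqref{condineq} therefore states that the non-negative self-adjoint operator $R=B^*B$ has norm at most $n-2$.

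Call a tuple non-decreasing if all its components are. Since $\log f_j$ is concave, for $x<x'$ and $u<u'$,
\begin{equation}\label{TP}
f_j(u-x)f_j(u'-x')\ge f_j(u-x')f_j(u'-x).
\end{equation}
So in \eqref{pair} the conditional densities of either variable, given the other, have monotone likelihood ratios, and are thus stochastically increasing. It follows that $B$ and $B^*$ map non-decreasing Lipschitz tuples to non-decreasing tuples.

Next, let $e_i(x)=x-\bbe_sX_i$. Then $(Be)_{ij}(u)=u-\bbe_s(X_i+X_j)$. Under $\bbp_s$ we have $\sum_{j\ne i}(X_i+X_j)=(n-2)X_i+s$, and hence
\begin{equation}\label{eigen}
Re=(n-2)e .
\end{equation}

Now take $\varphi\in V$ with $\|\varphi\|=1$ and with $L$-Lipschitz components, so that both tuples $Le\pm\varphi$ are non-decreasing. Then $LBe\pm B\varphi$ are non-decreasing, so $B\varphi$ is $L$-Lipschitz. Applying $B^*$ and using \eqref{eigen}, we see that $R\varphi$ is $(n-2)L$-Lipschitz. By induction, $R^m\varphi$ is $(n-2)^mL$-Lipschitz. Its components being centered, $\|R^m\varphi\|\le(n-2)^mL\|e\|$. Jensen's inequality for the spectral measure of $R$ at $\varphi$ now gives
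\[
\langle\varphi,R\varphi\rangle\le\langle\varphi,R^m\varphi\rangle^{1/m}\le(n-2)(L\|e\|)^{1/m}.
\]
Letting $m\to\infty$ yields $\langle\varphi,R\varphi\rangle\le n-2$. Lipschitz tuples are dense in $V$, so \eqref{condineq} is proved.

In the case of equality, $BB^*g=(n-2)g$, and so $G=B^*g$ satisfies $RG=(n-2)G$. Suppose that the continuous functions $G_i'$ are not all equal to the same constant, and choose $c$ strictly between two of their values. Define $\psi\in V$ by $\psi_i'=\max(G_i'-c,0)$. Some component of $\psi$ is non-constant, and some component is constant on an interval.

Both $\psi$ and $\psi-(G-ce)$ are non-decreasing, hence so are the Lipschitz tuples $R\psi$ and $R\psi-(n-2)(G-ce)$. Thus $(R\psi)_i'\ge(n-2)\psi_i'$ almost everywhere, that is, $R\psi-(n-2)\psi$ is non-decreasing. By \eqref{eigen} and self-adjointness, this tuple is orthogonal to $e$. But a non-constant non-decreasing function of $X_i$ has strictly positive covariance with $X_i$. Therefore $R\psi=(n-2)\psi$.

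Finally, under strict concavity \eqref{TP} is strict, so both conditional expectations send non-constant non-decreasing functions to strictly increasing ones. If $\psi_j$ is non-constant, then $(B\psi)_{ij}$ is strictly increasing for all $i\ne j$, and so every component of $R\psi$ is strictly increasing. This contradicts $R\psi=(n-2)\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{jack}]
For $t>0$, let $\cH_t$ and $\cI_t$ be the set functions associated with the variables $X_i+\sqrt tZ_i$, where the $Z_i$ are independent standard Gaussian variables, independent of the $X_i$. For the moment fix $t$, and keep the notation $X_i$, $f_i$, $S$, $p$, $p_i$, $p_{ij}$ for the smoothed variables.

If $Y$ is log-concave and $\tau>0$, the density $q$ of $Y+\sqrt\tau Z$ is positive, real analytic and log-concave, with a bounded derivative, and
\[
(\log q)''(y)=-\frac1\tau+\frac1{\tau^2}\var(Y\mid Y+\sqrt\tau Z=y)\in\Big[-\frac1\tau,0\Big].
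\]
Being analytic and not affine, $\log q$ is strictly concave. Hence the $\log f_i$ are strictly concave, and the scores $\rho=p'/p$, $\rho_i=p_i'/p_i$, $\rho_{ij}=p_{ij}'/p_{ij}$ are smooth and Lipschitz.

Since $p_i'=f_j*p_{ij}'$ and $p'=f_i*p_i'$, formula \eqref{pair} gives
\[
\bbe_s\big(\rho_{ij}(s-X_i-X_j)\mid X_i=x\big)=\rho_i(s-x),\qquad
\bbe_s\rho_i(s-X_i)=\rho(s).
\]
Apply Lemma~\ref{cond} to $g_{ij}(u)=\rho_{ij}(s-u)$. Then $G_i(x)=(n-1)\rho_i(s-x)$, so that for every $s$,
\begin{equation}\label{fiber}
(n-1)^2\sum_{i}\var_s\,\rho_i(s-X_i)\le(n-2)\sum_{i<j}\var_s\,\rho_{ij}(s-X_i-X_j).
\end{equation}
All the random variables in \eqref{fiber} have mean $\rho(s)$ under $\bbp_s$. Integrating against $p(s)\,ds$ therefore yields
\[
(n-1)^2\sum_i\big(I(S-X_i)-I(S)\big)\le(n-2)\sum_{i<j}\big(I(S-X_i-X_j)-I(S)\big).
\]
By \eqref{avg}, the right-hand side minus the left-hand side equals $J_2(\cI_t)/2$. Thus $J_2(\cI_t)\ge0$ for all $t>0$. The Fisher information decreases under convolution and is weakly lower semicontinuous, so $\cI_t(A)\uparrow\cI(A)$ as $t\downarrow0$. The second inequality in \eqref{J2} follows.

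We turn to the entropy. Whatever the size of $A$, the smoothing adds to $S_A/\sqrt{|A|}$ an independent Gaussian variable of variance $t$. De Bruijn's identity (see \cite{B}) then gives $\frac{d}{dt}\cH_t(A)=\frac12\cI_t(A)$. As $t\downarrow0$, $\cH_t(A)\to\cH(A)$, since the entropy increases under convolution and is upper semicontinuous when laws and variances converge. Moreover, if $\sigma^2$ is the largest variance of the original variables,
\[
\tfrac12\log(2\pi et)\le\cH_t(A)\le\tfrac12\log\big(2\pi e(t+\sigma^2)\big).
\]
As $J_2$ vanishes on constants, $J_2(\cH_t)\to0$ when $t\to\infty$. Consequently,
\[
J_2(\cH)=-\frac12\int_0^\infty J_2(\cI_t)\,dt\le0 .
\]

If $J_2(\cH)=0$, then \eqref{fiber} is an equality for some $t$ and some $s$. By the last assertion of Lemma~\ref{cond}, the $\rho_i$ are affine with a common slope. The $n$ smoothed leave-one-out sums are thus Gaussian with the same variance. By Cram\'er's theorem each of the original summands is Gaussian, and their variances coincide. Conversely, for such summands $\cH$ is constant.
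\end{proof}

\begin{cor}\label{iid}
For independent log-concave $X_1,\dots,X_n$, the sequence $(\bar\cH_m)_{1\le m\le n}$ is concave and $(\bar\cI_m)_{1\le m\le n}$ is convex. For an iid log-concave sequence, \eqref{main} and \eqref{KV} hold, $(H_n)_{n\ge1}$ is strictly concave unless $X_1$ is Gaussian, and for $1\le m<n$,
\begin{equation}\label{two}
(n-m)(H_n-H_{n-1})\le H_n-H_m\le(n-m)(H_{m+1}-H_m).
\end{equation}
\end{cor}

\begin{proof}
For $3\le m\le n$, apply Theorem~\ref{jack} to each subfamily of $m$ variables and average, using \eqref{avg}. In the iid case, $\bar\cH_m=H_m$ and $\bar\cI_m=I_m$, and \eqref{two} is obtained by summing the non-increasing increments.
\end{proof}

\begin{rmk}
(i) Without the conditioning, the Hoeffding decomposition and the Cauchy-Schwarz inequality give \eqref{condineq}, for all laws, with $n-1$ in place of $n-2$. Both constants are attained by linear functions. In the iid case, the lemma says that the maximal correlation of $X_1$ and $X_1+X_2$ given $S=s$ is $\sqrt{(n-2)/(2n-2)}$, whatever $s$ is. Its unconditional value is $\sqrt{1/2}$, by \cite{DKS}.

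(ii) The monotonicity deduced from \eqref{TP} is the two-variable case of a theorem of Efron \cite{E}. Identifying an extreme eigenvalue through a monotone eigenfunction is a known device; see \cite{CLL} for its use on Gibbs samplers of log-concave random walk bridges.

(iii) A bounded concave sequence is non-decreasing, so for iid log-concave laws Corollary~\ref{iid} contains the monotonicity of the entropy.

(iv) Let $D_n=\frac12\log(2\pi e\,\var\, X_1)-H_n$ be the entropic distance to normality. For log-concave laws, any bound $D_n\le C/n$ valid for all $n$, such as that of \cite{JB}, now implies $H_{n+1}-H_n\le4C/n^2$. Indeed, use the lower bound in \eqref{two} between $\lceil n/2\rceil$ and $n+1$.
\end{rmk}

\section{Infinitely Divisible Laws On The Half-Line}

The inequality \eqref{KV} also holds for many laws which are far from log-concave. Writing $\mi$ for the mutual information, recall that if $\xi_1,\xi_2,\dots$ are iid with partial sums $T_N$, and if the three entropies below are finite, then
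\begin{align}\label{MI}
\mi(\xi_1;\xi_2\mid T_N)&=\mi(\xi_1;T_N-\xi_2)-\mi(\xi_1;T_N)\nonumber\\
&=2h(T_{N-1})-h(T_N)-h(T_{N-2}).
\end{align}
For non-negative summands, the left-hand side can be bounded from below directly.

\begin{lem}\label{pos}
Let $N\ge3$, and let $\xi_1,\dots,\xi_N$ be iid and non-negative, with $T_N>0$ almost surely. Then
\[
\mi(\xi_1;\xi_2\mid T_N)\ge\frac1{2(N-1)^2}
\left(1-\bbe\,\frac{T_N^2}{N(\xi_1^2+\dots+\xi_N^2)}\right)^2 .
\]
\end{lem}

\begin{proof}
Condition on $T_N=s$, and indicate this by the subscript $s$. The $\xi_i$ are then bounded and exchangeable with a constant sum, so $\cov_s(\xi_1,\xi_2)=-\var_s\,\xi_1/(N-1)$. Let $P$ be the conditional law of $(\xi_1,\xi_2)$ and $Q$ the product of its marginals. For every bounded $\theta$, the relative entropy satisfies
\[
D(P\|Q)\ge\int\theta\,dP-\int(e^\theta-1)\,dQ .
\]
Take $\theta(x,y)=-\lambda xy$ with $\lambda\ge0$. As $\theta\le0$, we have $e^\theta-1\le\theta+\theta^2/2$, and therefore
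\[
D(P\|Q)\ge\sup_{\lambda\ge0}\left(\frac{\lambda\,\var_s\,\xi_1}{N-1}-\frac{\lambda^2}2(\bbe_s\xi_1^2)^2\right)
=\frac1{2(N-1)^2}\left(\frac{\var_s\,\xi_1}{\bbe_s\xi_1^2}\right)^2 .
\]
By the Jensen and Cauchy-Schwarz inequalities,
\[
\frac{\var_s\,\xi_1}{\bbe_s\xi_1^2}=1-\frac{s^2}{N\,\bbe_s\sum_i\xi_i^2}\ge1-\bbe_s\frac{s^2}{N\sum_i\xi_i^2}\ge0 .
\]
Averaging over $s$ and using Jensen's inequality once more ends the proof.
\end{proof}

\begin{thm}\label{ID}
Let $X_1\ge0$ be infinitely divisible and have a density, with $h(X_1)>-\infty$ and $\bbe\log(1+X_1)<\infty$. Then $(H_n)_{n\ge1}$ is concave.
\end{thm}

\begin{proof}
Let $(L_t)_{t\ge0}$ be the subordinator such that $L_1$ has the law of $X_1$. For $t\ge1$, $h(L_t)$ is finite: it is at least $h(X_1)$, and the logarithmic moment bounds it from above. Since $X_1$ has no atom, the L\'evy measure is infinite. So the largest jump $\Delta$ of $L$ on $(0,1]$ is almost surely positive.

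Fix $n\ge3$. For $m\ge1$, let $\xi_i=L_{i/m}-L_{(i-1)/m}$. If $m\le N\le nm$, then $T_N\le L_n$ and $\xi_1^2+\dots+\xi_N^2\ge\Delta^2$, whence
\[
\bbe\,\frac{T_N^2}{N(\xi_1^2+\dots+\xi_N^2)}\le\varepsilon_m:=\bbe\min\left(1,\frac{L_n^2}{m\Delta^2}\right).
\]
By dominated convergence, $\varepsilon_m\to0$. Summing \eqref{MI} telescopically and applying Lemma~\ref{pos},
\begin{align*}
2h(S_{n-1})-h(S_n)-h(S_{n-2})
&=\sum_{a,b=1}^m\mi\big(\xi_1;\xi_2\mid T_{(n-2)m+a+b}\big)\\
&\ge\frac{(1-\varepsilon_m)^2}2\sum_{a,b=1}^m\frac1{((n-2)m+a+b-1)^2}.
\end{align*}
As $m\to\infty$, the last expression tends to
\[
\frac12\int_0^1\!\!\int_0^1\frac{dx\,dy}{(n-2+x+y)^2}=\frac12\log\frac{(n-1)^2}{n(n-2)},
\]
which is \eqref{KV}.
\end{proof}

Log-convex densities on $(0,\infty)$ are infinitely divisible, as are the lognormal, Pareto and inverse Gaussian laws, see \cite{SH}. Subject to the two finiteness assumptions, all of them are covered by Theorem~\ref{ID}.

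\section{Relationship With Complete Monotonicity}

For the variance, the iterated jackknives have a definite sign at every order. In view of \eqref{ABBN} and \eqref{J2}, one might expect that $(-1)^{k+1}J_k(\cH)\ge0$ for all $k<n$. In the iid case, this would mean that the sequence $D_n=\frac12\log(2\pi e\,\var\, X_1)-H_n$ is completely monotone. For general densities, failure comes early.

\begin{prop}\label{general}
There is a smooth density with finite moments for which $2I_2>I_1+I_3$, and another one for which $H_4-3H_3+3H_2-H_1<0$.
\end{prop}

\begin{proof}
In both examples $X_1=\xi+\sigma Z$, where $\xi$ is independent of $Z$ and uniform on a finite set. Let $T_k$ be the sum of the first $k$ copies of $\xi$.

First take $\sigma=1$ and the set $\{0,L,3L+1\}$, with $L$ large. The score of $S_k$ is $(\bbe(T_k\mid S_k)-S_k)/k$, so that $I_k=1-\bbe\var(T_k\mid S_k)/k$. For $k=1,2$, the values of $T_k$ lie in $[0,6L+2]$ and are at least $L$ apart. Hence $I_1$ and $I_2$ tend to $1$ as $L\to\infty$. In contrast, $T_3$ takes the values $3L$ and $3L+1$ with probabilities $1/27$ and $3/27$. Conditioning further on whether $T_3\in\{3L,3L+1\}$ shows that $\bbe\var(T_3\mid S_3)\ge c>0$, with $c$ independent of $L$. The first claim follows.

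Next, for a prime $q$, choose $q$ integers in $[1,q^3]$ whose sums of three terms are distinct up to the order of the terms; such a set exists by the Bose-Chowla theorem \cite{BC}. As $\sigma\to0$, $H_k-\frac12\log(2\pi e\sigma^2)=\mi(T_k;S_k)$ tends to the discrete entropy $\eta_k$ of $T_k$. Now $\eta_1=\log q$, $\eta_2\le2\log q$, $\eta_3\ge\log(q^3/6)$ and $\eta_4\le\log(4q^3)$. Thus $\eta_4-3\eta_3+3\eta_2-\eta_1\le\log(864/q)$, which is negative for large $q$.
\end{proof}

So the log-concavity cannot be dropped from the second inequality in \eqref{J2}, and for arbitrary densities order two is the last at which the entropic jackknives could keep the expected sign. Even log-concavity does not give all orders. The example below is a rapidly oscillating perturbation of the Gaussian density. Such perturbations were used by Luo \cite{L} against the concavity of the entropy in the weights of a sum of two variables. For the distinct question of complete monotonicity along the heat flow, see \cite{GS}.

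\begin{thm}\label{CM}
Let $\gamma$ be the standard Gaussian density, let $a=M^{-4}$ and $b=M^{-6}$, and let $X_1$ have density
\[
f(x)=C_M\,\gamma(x)\,(1+2a\cos Mx+2b\cos2Mx).
\]
For all large $M$, $f$ is even and log-concave, and $(D_n)_{n\ge1}$ is not completely monotone.
\end{thm}

\begin{proof}
Log-concavity follows from $(\log f)''=-1+O(M^{-2})$. Both $C_M$ and $\var\, X_1$ equal $1+O(e^{-M^2/4})$. For independent standard Gaussian variables $Z_j$ and integers $k_1,\dots,k_n$ with mean $\bar k$,
\[
\bbe\Big(e^{iM\sum_jk_jZ_j}\,\Big|\,\sum_jZ_j=s\Big)=e^{iM\bar ks}\,e^{-M^2\sum_j(k_j-\bar k)^2/2},
\]
and $\sum_j(k_j-\bar k)^2\ge1/2$ unless the $k_j$ are all equal. Expanding the cosines in exponentials, we find that for $n\le5$ the density of $S_n$ with respect to $N(0,n)$ is, uniformly in $s$,
\[
w_n(Ms)+O(e^{-M^2/4}),\qquad w_n(\theta)=1+2a^n\cos\theta+2b^n\cos2\theta .
\]
Under $N(0,n)$, the density of $Ms$ modulo $2\pi$ is within $O(e^{-M^2/2})$ of the uniform one. Hence, for $n\le5$,
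\[
D_n=\frac1{2\pi}\int_0^{2\pi}w_n\log w_n\,d\theta+O(e^{-M^2/4}).
\]
The expansion $(1+v)\log(1+v)=v+v^2/2-v^3/6+\cdots$ now gives
\begin{equation}\label{atoms}
D_n=(a^2)^n+(b^2)^n-(a^2b)^n+\sum_{i+j\ge4}c_{ij}(a^ib^j)^n+O(e^{-M^2/4}),
\end{equation}
where the $c_{ij}$ are absolute constants with $\sum|c_{ij}|8^{-i-j}<\infty$.

To isolate the negative term, let
\[
P(u)=u(u-a^2)^2(u-b^2)^2=\sum_{n=1}^5\pi_nu^n .
\]
The coefficients $\pi_n$ are bounded, and $P(a^2b)=(1+o(1))M^{-54}$. For $i+j\ge4$, we have $a^ib^j\le b^2$, so $0\le P(a^ib^j)\le a^{i+j}M^{-40}$. By \eqref{atoms},
\[
\sum_{n=1}^5\pi_nD_n=-(1+o(1))M^{-54}+O(M^{-56})<0
\]
for large $M$. If $(D_n)_{n\ge1}$ were completely monotone, Hausdorff's moment theorem would provide a positive measure $\nu$ on $[0,1]$ with $D_n=\int u^{n-1}d\nu(u)$. The same sum would then equal $\int(u-a^2)^2(u-b^2)^2d\nu(u)\ge0$, a contradiction.
\end{proof}

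We do not know the first order at which the alternation fails for log-concave laws; by Theorem~\ref{jack} it is at least three. Besides \eqref{KV} for arbitrary densities, its analogue for log-concave random vectors is also left open, since the proof of Lemma~\ref{cond} uses the order of the real line.

\end{document}
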